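# A SUPERMARTINGALE PROOF OF CONVERGENCE FOR MARKOVIAN STOCHASTIC ALGORITHMS WITH RAPIDLY DECREASING ERGODICITY RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Younes's convergence theorem concerns unprojected stochastic algorithms whose Markovian noise mixes more and more slowly as the parameter $\theta$ grows, each update being averaged over a suitable number of transitions. Under his ergodicity, smoothness and Liapunov assumptions, we derive it from one supermartingale inequality. For bounded updates and gains $a/n$, we obtain the theorem with an explicit restriction on $a$. For updates of order $|\theta|^\eta$ and general gains, we obtain it under the original hypotheses when $\eta\le 1/2$. When $1/2<\eta\le1$, a four-state example shows that the original statement is false. In that range we prove it with an additional factor $(1+|\theta|)^{2\eta-1}$ in the condition on the averaging time, and we characterize the bounded trajectories when this factor is absent.

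AMS classification: 62L20, 60J05, 60G42.

Keywords: stochastic approximation, Markov chain Monte Carlo, Poisson equation, perturbed Liapunov function.

## 1. Introduction

When a Robbins-Monro algorithm ([8]) draws its samples from a Markov chain controlled by the parameter, a large parameter may slow the chain down so much that the algorithm never comes back. Younes ([11]) proposed to prevent this by running the chain longer where it mixes slowly. We give a short proof of his convergence theorem, and we correct its statement.

The framework is as follows. For $\theta\in\mathbb R^d$, let $P_\theta$ be a transition probability on a measurable space $\Omega$, with invariant distribution $\pi_\theta$, and let $f_\theta=f(\theta,\cdot)$ map $\Omega$ into $\mathbb R^d$. Both are jointly measurable in $(\theta,x)$. One looks for a zero of

$$h(\theta)=\int_\Omega f(\theta,x)\,\pi_\theta(dx).\tag{1}$$

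At step $n$, an integer $k_n\ge1$ is chosen as a function of the past. A chain $Y^{n+1,0},\dots,Y^{n+1,k_n}$ with transition $P_{\theta_n}$ is started from $Y^{n+1,0}=X^n$, and one sets

$$\theta_{n+1}=\theta_n+\frac{\gamma_{n+1}}{k_n}\sum_{q=1}^{k_n}f(\theta_n,Y^{n+1,q}),\qquad X^{n+1}=Y^{n+1,k_n}.\tag{2}$$

The gains $\gamma_n>0$ are deterministic. We fix $(\theta_0,X^0)$; a random starting point is handled by conditioning.

The proof in [11] follows the method of [7] and [2]. The Poisson equation splits the noise into a martingale and several remainders. These are estimated in mean square up to the exit from a ball, and the successive crossings of the level sets of a Liapunov function $\mathcal L$ are then analysed. Convergence is finally deduced from boundedness by quoting the general theory. The stability proof of Andrieu and Vihola ([1]) for expanding projections has a similar structure. A lighter argument is available when $k_n$ grows fast enough to make the bias summable ([4]), but here $k_n$ may remain bounded along convergent trajectories.

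We show instead that

$$Z_n=\log\big(2+\mathcal L(\theta_n)\big)+\frac{\gamma_{n+1}}{k_n}\,u_{\theta_n}(X^n)\tag{3}$$

is a supermartingale up to a summable error. Here $u_\theta$ is the solution of a scalar Poisson equation *whose infimum is zero*. The logarithm removes the need for localization. The sign of $u_\theta$ makes $Z_n$ nonnegative, and it lets us discard every decrease of $\gamma_{n+1}/k_n$, so that the one-sided hypothesis of [11] on $k_n$ applies directly. No exit time, maximal inequality or summation by parts is needed. Boundedness and convergence both follow from the convergence of $Z_n$.

Adding a small corrector to a Liapunov function is Kushner's perturbed Liapunov function method ([5]; see also [3]). The closest use of it that we know is by Liu, Xie and Zhang ([6]). They obtain an almost supermartingale from a Poisson corrector, for a fixed kernel, a contractive mean field and no averaging. Concave transforms of $\mathcal L$ appear in [2] and in [1, Remark 2.2], the resolvent identity used below is classical ([10]), and normalizing a Poisson solution by its minimum is customary in average cost control. Our contribution is to combine these devices for (2).

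The theorem has a case (U), for bounded $f$, and a case (L), for $f$ of at most linear growth. As printed in [11], each needs a correction.

- In case (U), the inequalities on two constants are reversed. We prove the intended statement.
- In case (L), the statement is true if $f=O(|\theta|^{1/2})$, but **false in general**. We give a counterexample and prove a corrected statement.

Sections 2 and 3 contain the hypotheses and the results, section 4 the proof, and section 5 the counterexamples. The diffusion approximation of [11] is not considered.

## 2. Hypotheses

We keep the labels of [11]. We write $[t]$ for the integer part of $t$, and $\Delta W=\sup W-\inf W$ for a bounded measurable function $W$.

### 2.1. Growth of $f$

**Hypothesis (U0)** *$|f(\theta,x)|\le D_f$ for all $\theta,x$, where $D_f>0$.*

**Hypothesis (L0)** *$|f(\theta,x)|\le D_f(1+|\theta|)$ for all $\theta,x$, where $D_f>0$.*

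We fix $\eta\in[0,1]$ such that $|f(\theta,x)|/(1+|\theta|)^\eta$ is bounded, and we put

$$\alpha=(2\eta-1)^+ .$$

In case (U) we take $\eta=0$. In case (L), the choice $\eta=1$ is always possible.

### 2.2. Ergodicity and regularity

**Hypothesis (L1)** *a) There are $\zeta_e(\theta)\ge1$ and $\lambda_\theta\in(0,1)$ such that, for all $W$ and $j\ge0$,*

$$\Delta(P_\theta^jW)\le\zeta_e(\theta)\lambda_\theta^j\,\Delta W.\tag{4}$$

*b) For all $W$ and $x$, $P_\theta W(x)$ is differentiable in $\theta$, and $|\nabla_\theta P_\theta W(x)|\le\zeta_P(\theta)\Delta W$.*

Inequality (4) is the dual form of contraction in total variation. We set $\tau(\theta)=\zeta_e(\theta)/(1-\lambda_\theta)\ge1$.

**Hypothesis (U1)** *(L1) holds, and $1-\lambda_\theta\ge K_\lambda e^{-D_\lambda|\theta|}$ with $K_\lambda,D_\lambda>0$.*

**Hypothesis (U2)-(L2)** *The functions $h(\theta)$ and $P_\theta f_\theta(x)$ are differentiable in $\theta$, and the norms of their derivatives are at most $\zeta_f(\theta)$, where $\zeta_f\ge1$.*

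### 2.3. Gains and averaging times

**Hypothesis (U3)**

*a) $\gamma_n=a/n$ with $a>0$.*

*b) For some $c_l>0$ and $l_j=[j^{1+c_l}]$, one has $k_n\le k_{n+1}$ whenever $l_j<n<l_{j+1}$.*

*c) $k_n\ge[\exp(a'|\theta_n|)]$ with $a'\ge0$.*

*d) $C'a'+C/a\ge1$, for positive constants $C,C'$.*

**Hypothesis (L3)**

*a) $(\gamma_n)$ is nonincreasing, $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.*

*b) There are deterministic sequences $\bar\gamma_n\ge0$ and $l_1<l_2<\cdots$, with $\sum\gamma_n\bar\gamma_n<\infty$ and $\sum\gamma_{l_j}<\infty$, such that $k_n^{-1/2}-k_{n-1}^{-1/2}\le\bar\gamma_n$ whenever $n$ is not one of the $l_j$.*

*c) $k_n\ge[\kappa(\theta_n)]$, where, for a constant $\mu$ and all $\theta$,*

$$\sup_{|z-\theta|\le D_f(1+|\theta|)}\tau(z)^2\max\big(\zeta_f(z),\zeta_P(z)\big)\le\mu\,\kappa(\theta).\tag{5}$$

The corrected form of (5) involves

$$K(z)=\tau(z)^2\max\big(\zeta_f(z),\,(1+|z|)^\alpha\zeta_P(z)\big).$$

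**Hypothesis (L3)$^+$** *(L3) holds, and $K(z)\le\mu\,\kappa(\theta)$ whenever $|z-\theta|\le D_f(1+|\theta|)$.*

If $\eta\le1/2$, then $\alpha=0$ and (L3)$^+$ is the same as (L3).

### 2.4. Stability of the mean equation

**Hypothesis (U4)-(L4)** *There is a $C^2$ function $\mathcal L$ such that, for positive constants $D_L,c_L$ and all $\theta$,*

$$|\mathcal L''(\theta)|\le D_L,\qquad 1+\mathcal L(\theta)\ge c_L|\theta|^2,\qquad\langle\nabla\mathcal L(\theta),h(\theta)\rangle\le0 .$$

**Hypothesis (U5)-(L5)** *In addition, there is $\hat\theta$ such that the last inequality is strict for $\theta\ne\hat\theta$, and $\mathcal L$ vanishes exactly at $\hat\theta$.*

### 2.5. Polynomial growth in case (U)

**Hypothesis (U6)** *$\zeta_e(\theta)^2\max(\zeta_f(\theta),\zeta_P(\theta))\le D_6(1+|\theta|)^r$ for some constants $D_6$ and $r\ge0$.*

*Remark.* It is also assumed in [11] that $\zeta_P\ge1$, that $\pi_\theta W$ satisfies the bound in (L1) b), and that $|\nabla\log\kappa|\le\mu$. We do not need these conditions.

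## 3. Convergence theorem

In case (U), put

$$b=\min\Big(1,\frac{2c_l}{1+c_l}\Big),\qquad C_0=\frac{b}{2D_\lambda D_f},\qquad C_0'=\frac1{2D_\lambda}.$$

**Theorem 1.** *Assume (U0) to (U4) and (U6), with $C<C_0$ and $C'<C_0'$ in (U3).*

*1) The sequence $(\theta_n)$ is almost surely bounded.*

*2) If (U5) also holds, $\theta_n\to\hat\theta$ almost surely.*

The proof uses (U3) d) only through its consequence $C_0'a'+C_0/a>1$, that is,

$$aD_f(2D_\lambda-a')<b.\tag{6}$$

**Theorem 2.** *Assume (L0) to (L4).*

*1) If $\eta\le1/2$, or more generally if (L3)$^+$ holds, $(\theta_n)$ is almost surely bounded.*

*2) For any $\eta\in[0,1]$, and without (L3)$^+$, almost surely $(\theta_n)$ is bounded if and only if $\sum_n\gamma_{n+1}^2(1+|\theta_n|)^\alpha<\infty$.*

*3) If (L5) also holds, almost every bounded trajectory converges to $\hat\theta$.*

Theorem 2 of [11] asserts almost sure boundedness under (L0) to (L4) alone. The next result shows that this fails, and that the exponent $1/2$ is sharp.

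**Proposition 1.** *For every $\eta\in(1/2,1]$, there is an algorithm with $|f|\le4(1+|\theta|)^\eta$ which satisfies (L0) to (L5), as well as the further conditions of [11] listed in the remark above, and for which $\theta_n\to\infty$ almost surely from suitable starting points.*

## 4. Proof

### 4.1. Preamble

Theorems 1 and 2 are proved together. The letter $D$ denotes a deterministic constant which may change from line to line and may depend on $\theta_0$. The $\sigma$-algebra $\mathcal F_n$ represents the past up to and including the choice of $k_n$.

The only probabilistic result that we quote is the following form of the supermartingale convergence theorem.

**Theorem** (Robbins and Siegmund [9]). *Let $Z_n,A_n,E_n$ be nonnegative, integrable and $\mathcal F_n$-measurable, with $\mathbf E[Z_{n+1}\mid\mathcal F_n]\le Z_n-A_n+E_n$. Almost surely on $\{\sum E_n<\infty\}$, the sequence $Z_n$ has a finite limit and $\sum A_n<\infty$.*

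Put

$$V=\log(2+\mathcal L),\qquad F_\theta(x)=\langle\nabla V(\theta),f(\theta,x)\rangle,\qquad H(\theta)=\pi_\theta F_\theta=\langle\nabla V(\theta),h(\theta)\rangle .$$

By (U4)-(L4), we have $2+\mathcal L\ge1+c_L|\theta|^2$ and $|\nabla\mathcal L|\le D(1+|\theta|)$. Hence $V\ge0$, $V$ tends to infinity with $|\theta|$, $H\le0$, and

$$|\nabla V(\theta)|\le\frac D{1+|\theta|},\qquad|V''(\theta)|\le\frac D{(1+|\theta|)^2}.\tag{7}$$

Let $I_n$ be the segment $[\theta_n,\theta_{n+1}]$. From now on $n\ge n_0$, where $n_0\ge1$ is such that $\gamma_{n_0}\le\min(1,1/(2D_f))$. By (2),

$$|\theta_{n+1}-\theta_n|\le D\gamma_{n+1}(1+|\theta_n|)^\eta,\qquad\frac12\le\frac{1+|z|}{1+|\theta_n|}\le2\quad(z\in I_n).\tag{8}$$

Note also that $K$ is locally bounded, by (5) in case (L) and by (U1) and (U6) in case (U). So are $\tau$, $\zeta_f$ and $\zeta_P$, which are at most $K$.

### 4.2. *A priori* bounds

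The hypotheses on $k_n$ enter only through the next lemma.

**Lemma 1.** *We have*

$$\sup_{I_n}K\le B_nk_n,\qquad\tau(\theta_{n+1})\Big(\frac1{k_{n+1}}-\frac1{k_n}\Big)^+\le\delta_n,\tag{9}$$

*where $(\delta_n)$ is deterministic, $\sum\gamma_{n+1}\delta_n<\infty$, and $B_n\ge1$ is given by*

- *$B_n=Dn^\beta$ for some $\beta<1$, in case (U);*
- *$B_n=D$, under (L3)$^+$;*
- *$B_n=D(1+|\theta_n|)^\alpha$, under (L3).*

*Proof of lemma 1.* We use two elementary facts. If $k\ge\max(1,[t])$, then $k\ge t/2$. Also,

$$\tau(\theta_{n+1})\Big(\frac1{k_{n+1}}-\frac1{k_n}\Big)^+\le\frac{2\tau(\theta_{n+1})}{\sqrt{k_{n+1}}}\Big(\frac1{\sqrt{k_{n+1}}}-\frac1{\sqrt{k_n}}\Big)^+.\tag{10}$$

*Case (L).* The segment $I_n$ lies in the ball of (5) centered at $\theta_n$, and $\kappa(\theta_n)\le2k_n$. With (8), this gives the first bound, for both values of $B_n$. By (5) again, $\tau(\theta_{n+1})^2\le2\mu k_{n+1}$. By (10) and (L3) b), we may therefore take $\delta_n=D$ if $n+1$ is one of the $l_j$, and $\delta_n=D\bar\gamma_{n+1}$ otherwise.

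*Case (U).* By (6), we can choose $\beta$ with $aD_f(2D_\lambda-a')^+<\beta<b$. Since $|\theta_{n+1}-\theta_n|\le aD_f/(n+1)$, every $z\in I_n$ satisfies $|z|\le aD_f\log n+D$ and $e^{a'|z|}\le Dk_n$. By (U1) and (U6),

$$K(z)/k_n\le D(1+|z|)^re^{(2D_\lambda-a')|z|}\le Dn^\beta .$$

At rank $n+1$, this gives $\tau(\theta_{n+1})^2\le Dn^\beta k_{n+1}$. By (10) and (U3) b), we may take $\delta_n=Dn^{\beta/2}$ if $n$ is one of the $l_j$, and $\delta_n=0$ otherwise. Then $\sum\gamma_{n+1}\delta_n\le D\sum_jl_j^{\beta/2-1}$, which is finite because $\beta<2c_l/(1+c_l)$. □

### 4.3. A nonnegative solution of the Poisson equation

**Lemma 2.** *There are measurable functions $u_\theta$ on $\Omega$ such that*

$$u_\theta-P_\theta u_\theta=P_\theta F_\theta-H(\theta),\qquad0\le u_\theta\le D\tau(\theta),\tag{11}$$

$$\sup_x|u_\theta(x)-u_{\theta'}(x)|\le D|\theta-\theta'|\sup_{z\in[\theta,\theta']}\frac{K(z)}{(1+|z|)^\eta}.\tag{12}$$

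*Proof of lemma 2.* Consider the Banach space of bounded measurable functions modulo constants, with norm $\Delta$. (If this space is trivial, take $u_\theta=0$.) By (4), $I-P_\theta$ has on this space the inverse $R_\theta=\sum_{j\ge0}P_\theta^j$, and $0<\|R_\theta\|\le\tau(\theta)$.

Let $\varphi_\theta=P_\theta F_\theta=\langle\nabla V(\theta),P_\theta f_\theta\rangle$. By (7) and (U2)-(L2),

$$\Delta\varphi_\theta\le D(1+|\theta|)^{\eta-1},\qquad|\nabla_\theta\varphi_\theta(x)|\le\frac{D\zeta_f(\theta)}{1+|\theta|}.$$

Define $u_\theta$ as the representative of $R_\theta\varphi_\theta$ with infimum $0$. The function $u_\theta-P_\theta u_\theta-\varphi_\theta$ is constant, and integration against $\pi_\theta$ shows that it equals $-H(\theta)$. Moreover,

$$\sup u_\theta=\Delta u_\theta\le D\|R_\theta\|(1+|\theta|)^{\eta-1}.$$

This proves (11).

By (L1) b) and the mean value theorem, $\|P_s-P_t\|\le2|s-t|\sup_{[s,t]}\zeta_P$. Thus $P_\theta$, and hence $R_\theta$, is continuous in operator norm. Cut $[\theta,\theta']$ into finitely many segments $[s,t]$, on each of which $\|R_z\|$ and $1+|z|$ vary by a factor at most $2$. On such a segment, the identity

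$$u_s-u_t=R_s\big(\varphi_s-\varphi_t+(P_s-P_t)u_t\big),$$

which holds modulo constants, gives

$$\Delta(u_s-u_t)\le D|s-t|\sup_{z\in[s,t]}\Big(\frac{\|R_z\|\,\zeta_f(z)}{1+|z|}+\frac{\|R_z\|^2\,\zeta_P(z)}{(1+|z|)^{1-\eta}}\Big).$$

Both fractions are at most $K(z)(1+|z|)^{-\eta}$, because $\eta\le1$ and $\alpha\ge2\eta-1$. Summing over the segments bounds $\Delta(u_\theta-u_{\theta'})$ by the right-hand side of (12). Finally, $\sup|u_\theta-u_{\theta'}|\le\Delta(u_\theta-u_{\theta'})$, since the two functions have the same infimum. □

### 4.4. The supermartingale inequality

Put $c_n=\gamma_{n+1}/k_n$ and, as in (3),

$$Z_n=V(\theta_n)+c_nu_{\theta_n}(X^n)\ge0 .$$

By (12), $u_\theta(x)$ is jointly measurable, so $Z_n$ is $\mathcal F_n$-measurable. For each $n$, the variable $\theta_n$ is bounded by a constant, and hence so are $Z_n$ and $B_n$.

**Lemma 3.** *We have*

$$\mathbf E[Z_{n+1}\mid\mathcal F_n]\le Z_n+\gamma_{n+1}H(\theta_n)+D\big(\gamma_{n+1}^2B_n+\gamma_{n+1}\delta_n\big).\tag{13}$$

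*Proof of lemma 3.* Taylor's formula, with (7) and (8), gives

$$V(\theta_{n+1})\le V(\theta_n)+c_n\sum_{q=1}^{k_n}F_{\theta_n}(Y^{n+1,q})+D\gamma_{n+1}^2 .$$

Applying $I+P_\theta+\dots+P_\theta^{k-1}$ to the equation in (11) gives

$$\sum_{q=1}^kP_\theta^qF_\theta+P_\theta^ku_\theta=kH(\theta)+u_\theta .$$

Given $\mathcal F_n$, the parameter $\theta_n$ and the length $k_n$ are fixed. The last two formulas therefore yield

$$\mathbf E\big[V(\theta_{n+1})+c_nu_{\theta_n}(X^{n+1})\mid\mathcal F_n\big]\le Z_n+\gamma_{n+1}H(\theta_n)+D\gamma_{n+1}^2.\tag{14}$$

It remains to replace $c_nu_{\theta_n}$ by $c_{n+1}u_{\theta_{n+1}}$ on the left. Since $u_{\theta_{n+1}}\ge0$ and $\gamma_{n+2}\le\gamma_{n+1}$, we have everywhere on $\Omega$

$$c_{n+1}u_{\theta_{n+1}}-c_nu_{\theta_n}\le c_n\big(u_{\theta_{n+1}}-u_{\theta_n}\big)+\gamma_{n+1}\Big(\frac1{k_{n+1}}-\frac1{k_n}\Big)^+u_{\theta_{n+1}} .$$

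By (12), (8) and (9), the first term is at most $Dc_n\gamma_{n+1}B_nk_n=D\gamma_{n+1}^2B_n$. By (11) and (9), the second is at most $D\gamma_{n+1}\delta_n$. Adding these bounds to (14) gives (13), as $B_n\ge1$. □

### 4.5. End of the proof

Let $\mathcal E=\{\sum\gamma_{n+1}^2B_n<\infty\}$. By lemma 1, this event is certain in case (U) and under (L3)$^+$. Under (L3) alone, it is the event in part 2) of theorem 2, and it contains all bounded trajectories. It is thus enough to prove boundedness and convergence almost surely on $\mathcal E$.

By (13) and the theorem of Robbins and Siegmund, almost surely on $\mathcal E$, the sequence $Z_n$ converges and $\sum\gamma_{n+1}|H(\theta_n)|<\infty$. Since $\tau^2\le K$, (11) and (9) give

$$0\le Z_n-V(\theta_n)\le D\gamma_{n+1}\tau(\theta_n)/k_n\le D\gamma_{n+1}\sqrt{B_n},$$

which tends to $0$ on $\mathcal E$. So $V(\theta_n)$ has a finite limit, and $(\theta_n)$ is bounded.

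Now assume (U5)-(L5). Since $\sum\gamma_n=\infty$, we have $\liminf|H(\theta_n)|=0$. The function $H$ is continuous and negative outside $\hat\theta$, so a subsequence of $(\theta_n)$ converges to $\hat\theta$. The limit of $V(\theta_n)$ is therefore $V(\hat\theta)=\log2$. Every cluster point of $(\theta_n)$ is then a zero of $\mathcal L$, and so equals $\hat\theta$. This proves theorems 1 and 2. □

## 5. Remarks

### 5.1. Divergence when $\eta>1/2$

If the steps of $\theta_n$ are of order one, the kernel may change completely between two transitions. The ergodicity of each $P_\theta$ then gives no protection.

*Proof of proposition 1.* Take $d=1$. Choose a smooth $2$-periodic function $p$ with values in $[0,1]$, and a smooth, odd, nondecreasing function $\psi$ which is positive on $(0,\infty)$ and has a bounded derivative. We require that, for every integer $j\ge1$ and $|\theta-j|\le1/4$,

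$$\psi(\theta)=j^\eta,\qquad p(\theta)=\begin{cases}1&\text{if $j$ is odd,}\\0&\text{if $j$ is even.}\end{cases}$$

Such a $\psi$ exists because $(j+1)^\eta-j^\eta\le1$, and it satisfies $|\psi(\theta)|\le(1+|\theta|)^\eta$. On $\Omega=\{1,2,3,4\}$, writing $p=p(\theta)$, let

$$P_\theta=\begin{pmatrix}0&p&1-p&0\\1-p&0&p&0\\0&0&0&1\\p/2&(1-p)/2&0&1/2\end{pmatrix},\qquad g=\begin{pmatrix}1\\1\\1\\-4\end{pmatrix},\qquad f(\theta,x)=\psi(\theta)g(x).$$

Let $\gamma_n=n^{-\eta}$ and $k_n=1$. We check the hypotheses.

- Every $P_\theta$ is irreducible, with invariant distribution $\pi=(1,1,1,2)/5$.
- For $x=1,2,3,4$, the probability $P_\theta^3(x,4)$ is at least $p^2+(1-p)/2$, $(1-p)^2+p/2$, $1/4$ and $1/8$ respectively, hence always at least $1/8$. So (L1) holds with $\zeta_e=2$, $\lambda_\theta=(7/8)^{1/3}$ and a constant $\zeta_P\ge1$.
- The vector $P_\theta g=(1,1,-4,-3/2)$ does not depend on $\theta$, and $h=-\psi$. So (L2) holds with a constant $\zeta_f$, and (L4) and (L5) hold with $\mathcal L(\theta)=\theta^2$.
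- (L3) holds with $\bar\gamma_n=0$, $l_j=2^j$, $\kappa=1$ and $\mu$ large.
- The further conditions of [11] hold because $\pi$ and $\kappa$ are constant.

Start from $X^0=1$ and any $\theta_0\in[3/4,5/4]$. We claim that $\theta_n=\theta_0+n$, and that $X^n$ is $1$ for even $n$ and $2$ for odd $n$. Suppose this holds at rank $n$. Then $p(\theta_n)$ is $1$ for even $n$ and $0$ for odd $n$, so the chain moves with probability one from $1$ to $2$, or from $2$ to $1$. In either case,

$$\theta_{n+1}-\theta_n=(n+1)^{-\eta}\psi(\theta_n)=1 .$$

The claim follows by induction, and $\theta_n\to\infty$. □

The corresponding gap in [11] is in the proof of its lemma 5, for the term $\epsilon^{(2)}_p$. On a ball of radius $R$, each of $\nabla\mathcal L$, the increment of $\theta$, and the derivative of the Poisson solution contributes a factor $1+R$. Only two of these three factors are retained there.

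### 5.2. The constants in case (U)

Theorem 1 of [11] is printed with $C>C_0$ and $C'>C_0'$. This is a misprint, since (U3) d) holds for any given $a$ once $C$ is large. The metastability argument of [11, section 6.3], attributed there to H. Künsch, shows that some restriction is needed.

Here is an explicit instance. Let $\Omega=\{0,1\}$, with $0$ absorbing, and

$$P_\theta(1,0)=e^{-\sqrt{1+\theta^2}},\qquad f(\theta,0)=-\tanh\theta,\qquad f(\theta,1)=1 .$$

Take $\mathcal L=\theta^2$, $k_n=1$, $a'=0$ and $a=2$. Then (U0) to (U6) hold for every $C\ge2$. Start from $\theta_0=0$ and $X^0=1$. As long as the chain stays at $1$, we have $\theta_n\ge2\log(n+1)$, and the probability of leaving at step $n$ is at most $\min(e^{-1},(n+1)^{-2})$. So the chain stays at $1$ forever with positive probability, and then $\theta_n\to\infty$.

Condition (6) covers the range reached by the proof in [11]. The exponent in the last estimate of case (U) there is eventually negative when

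$$aD_f(2D_\lambda-a')^+<\frac{c_l}{2(1+c_l)}\sqrt{c_L/D_L}.$$

This implies (6), because (U4) forces $c_L\le D_L/2$. We compare with that exponent rather than with equation (37) of [11], which could be satisfied for any $a$ by multiplying $\mathcal L$ by a small constant.

## 6. Conclusion

Boundedness and convergence of (2) both follow from inequality (13). Its two error terms measure the change of the Poisson solution during one update and the decrease of the averaging time. Their sum is finite under (6) in case (U), and under the original hypotheses in case (L) when $\eta\le1/2$. For faster growth of $f$, the original hypotheses allow divergence, and (L3)$^+$ restores the theorem.
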